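# Covert Entanglement Generation with Interaction: When the Square Root Law Fails, and by How Much

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study covert entanglement generation when the legitimate parties may interact. We treat every finite-dimensional channel with a pure innocent input and a warden who is sensitive to each departure from it. We also treat phase-insensitive bosonic channels with one input mode and a warden limited by thermal noise. With unlimited two-way classical assistance and vanishing error, the optimal number of ebits, or of secret bits, over $n$ channel uses is $\frac12(L+o(1))\sqrt{n\delta}\log_2 n$, where $\delta$ is the covertness budget. We give a single-letter expression for $L$. When $L=0$, no protocol exceeds the *square root law* (SRL). One heralding message of $\mathcal O(\sqrt n)$ bits suffices to approach $L$. Hence, on a link with the same channel in both directions, requiring the classical messages to be covert costs nothing at leading order. Finally, over the lossy thermal-noise bosonic channel, classical messages obey the SRL even with free classical feedback and covert quantum transmissions in both directions.

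## I. Introduction

Covert communication hides the existence of a transmission from a warden, Willie. Its usual price is the SRL: Alice can send Bob only $\mathcal O(\sqrt n)$ bits in $n$ channel uses [4]–[6]. Anderson *et al.* [1] ask how much entanglement can be generated under the same constraint. In their model, Willie holds only part of the channel's environment. The signal must be hidden from that part, while the entanglement must be decoupled from all of it. We keep this feature and allow general channels and interactive protocols.

### A. Motivation

Entanglement is normally distributed with heralding and distillation, both of which use classical messages. As noted in [1], those messages must be covert as well. We therefore ask how much interaction can help, and how much of the benefit survives when the interaction itself must be hidden.

A second question comes from an application proposed in [1]. Pre-shared entanglement raises the covert classical throughput of a thermal-noise channel to order $\sqrt n\log n$ [7]. Can Alice and Bob obtain this gain by first exchanging covert quantum signals? A bound on the number of ebits does not settle this, since they may use the noisy states without distilling them.

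### B. Prior Work and Research Gap

Covert entanglement generation without interaction is studied in [1], [2]. The scheme in [3] assumes a covert two-way classical channel and achieves order $\sqrt n$, without a converse. For classical messages, order $\sqrt n\log n$ is achievable when a signal can leave the support of Bob's innocent state [5], [6]. Siddhu [8] uses the associated logarithmic singularity of the entropy to lower-bound coherent information. Capacities per unit cost without classical interaction are developed in [9].

Two-way assisted capacities are known for few channels. Under an energy constraint, they were recently found for pure loss [10], [11] and for the quantum-limited amplifier [10]. For thermal noise, the converse in [12] leaves a gap. For general channels, [13] reduces the problem to state distillation, which gives no single-letter expression.

Classical feedback does not increase the classical capacity of an entanglement-breaking channel [14], but it can greatly increase that of other channels [15]. The general output-entropy bound on this capacity [16] stays positive at zero signal power when there is thermal noise, so it does not imply an SRL.

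### C. Our Contributions

Two assumptions on the warden are stated in Section II-C. Under them, we prove the following.

1. Theorem 1 gives the two-way assisted covert entanglement and secret-key capacities of every finite-dimensional channel, at order $\sqrt n\log n$. They are positive exactly when a signal can leave Bob's innocent support *while staying inside the environment's*. Otherwise the SRL holds.
2. Theorem 2 treats links with a quantum channel in each direction. It gives a condition under which the classical side channel can be removed, and it bounds the sum of message bits and ebits.
3. Theorem 3 extends both results to bosonic channels with one input mode. It answers the second question above in the negative. It also shows that the constant stated in [1, Thm. 2] is not achievable.

Our scheme uses pulse-position modulation, which has been used for covertness in [17], [18]. Its main ingredient is a receiver that turns the channel into an approximate erasure channel. Our converse damps the signal until the channel is dominated by an entanglement-breaking map, and then interpolates back. Comparison with such maps and complex interpolation both appear in [19]. The additional step here is Lemma 3, which charges a protocol only for the signals it actually sends.

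Section II gives the model, Section III the fundamental limits, and Section IV the bosonic results. The lemmas are proved in the appendices.

## II. Preliminaries

### A. Notation

Logarithms are natural. We write $\Pi^\perp=I-\Pi$, and $\Phi_M$ for a maximally entangled state of Schmidt rank $M$. For maps, $\mathcal A\le\mathcal B$ means that $\mathcal B-\mathcal A$ is completely positive. Constants in asymptotic notation may depend on the channels and on parameters fixed before $n$.

### B. Channel and System Model

A channel is an isometry $V:A\to BE$, where $E$ contains everything that does not reach the receiver. Willie holds a subsystem $W$ of $E$, and $\mathcal W$ is the induced channel from $A$ to $W$. These systems are finite-dimensional until Section IV.

The innocent input is a pure state $|0\rangle$. Let $Q=I-|0\rangle\langle0|$ and $\psi_0=V|0\rangle$. Let $\sigma_0$ and $\omega_0$ be the marginals of $\psi_0$ on $B$ and $W$. Let $\Pi_B$ and $\Pi_E$ project onto the supports of its marginals on $B$ and $E$. Define

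$$P=V^\dagger(\Pi_B^\perp\otimes\Pi_E)V,\qquad P_{\rm c}=V^\dagger(\Pi_B^\perp\otimes I)V. \tag{1}$$

Then $0\le P\le P_{\rm c}\le Q$.

Alice and Bob start with a classical secret and no entanglement. They use the channel $n$ times. On a *link*, they also use a second channel from Bob to Alice $n$ times, in an order fixed in advance. Subscripts 1 and 2 denote the forward and backward channels. Between uses, the parties perform arbitrary local operations with quantum memory. When stated, they also have an unlimited noiseless classical *side channel*, which Willie does not observe.

### C. Hypothesis Testing and Covertness

Fix $\delta>0$. A protocol is *covert* if Willie's average state satisfies $D(\omega_{W^n}\|\omega_0^{\otimes n})\le\delta$. On a link, this one constraint applies to all $2n$ of his systems jointly. Our first assumption is:

**(A1)** $\omega_0$ is invertible.

This loses no generality. Covert inputs must lie in the subspace whose outputs are supported inside $\operatorname{supp}\omega_0$, so we can restrict $A$ and $W$. Define $w(\rho)\ge0$ by

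$$w(\rho)^2=\frac12\int_0^\infty\operatorname{tr}\Big[\big((\mathcal W(\rho)-\omega_0)(\omega_0+s)^{-1}\big)^2\Big]ds .$$

This is a norm of $\mathcal W(\rho)-\omega_0$. Taylor's theorem gives

$$D(\mathcal W(\rho)\|\omega_0)=w(\rho)^2\big(1+\mathcal O(w(\rho))\big). \tag{2}$$

Our second assumption says that no signal is invisible to Willie:

**(A2)** There is a constant $C$ with $\operatorname{tr}(Q\rho)\le C\,w(\rho)$ for all states $\rho$.

It holds, for example, if some observable on $W$ has mean $\operatorname{tr}(Q\rho)$ for every input $\rho$.

Let $\bar\rho_j$ be the input state of channel $j$, averaged over its uses and all randomness. Relative entropy to a product state is superadditive and convex. Therefore covertness, Pinsker's inequality, (2) and (A2) imply

$$\sum_j w_j(\bar\rho_j)^2\le(1+o(1))\frac\delta n,\qquad \operatorname{tr}(Q_j\bar\rho_j)=\mathcal O(n^{-1/2}). \tag{3}$$

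### D. Reliability and Secrecy

An entanglement protocol has error $\epsilon$ if its output has fidelity at least $1-\epsilon$ with $\Phi_M$. A key protocol has error $\epsilon$ if its output has fidelity at least $1-\epsilon$ with an ideal key. An ideal key is shared, uniform on $M$ values, and independent of an eavesdropper who holds all systems $E$, the side-channel transcript and the pre-shared secret. Measuring the output of an entanglement protocol gives a key protocol with the same error.

We purify protocols in the standard way. Each party keeps its discarded systems, and the environment keeps copies of the secret and of all side-channel messages. We use two known results.

**Fact 1** ([20], [21]). For a purified protocol of either kind with error $\epsilon$, there is a projector $T$ on Alice's and Bob's systems that accepts the final state with probability at least $1-\epsilon$. It accepts every separable state with probability at most $1/M$.

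**Fact 2** (hashing [22]). Suppose $N$ qubit pairs are Bell-diagonal, and their Bell string lies in a set $\mathcal S$ with probability at least $1-\epsilon$. Shared randomness and $s<N$ bits sent in one direction yield $N-s$ ebits with fidelity at least $1-\epsilon-2^{-s}|\mathcal S|$.

## III. Fundamental Limits on Interactive Covert Communication

Put $S_n=\frac12\sqrt{n\delta}\log n$.

**Definition 1.** A rate $R$ is *achievable* if there are covert protocols with error tending to zero and $\liminf_n(\log M)/S_n\ge R$. The *capacity* is the supremum of the achievable rates.

The capacities will be expressed through

$$L=\sup_\rho\frac{\operatorname{tr}(P\rho)}{w(\rho)},\qquad L_{\rm c}=\sup_\rho\frac{\operatorname{tr}(P_{\rm c}\rho)}{w(\rho)}, \tag{4}$$

where $\rho\ne|0\rangle\langle0|$ ranges over states of a single input. Both are finite by (A2).

### A. Covert Entanglement Generation with Classical Assistance

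**Theorem 1.** Consider a finite-dimensional channel that satisfies (A1) and (A2), with a two-way side channel.

- (a) The covert entanglement-generation and secret-key capacities both equal $L$.
- (b) Every rate below $L$ is achievable with a secret of $\mathcal O(\sqrt n)$ bits and a single message of $\mathcal O(\sqrt n)$ bits from Bob to Alice.
- (c) If $P=0$, every covert protocol with error at most $1/16$ has $\log M=\mathcal O(\sqrt n)$.

*Proof.* **Achievability.** If Alice spreads one pulse over many channel uses, Bob can absorb it and restore the *joint* innocent state of $B$ and $E$. The environment then has no record of the pulse.

**Lemma 1.** Let $\phi\in A$ be a unit vector, let $p=\langle\phi|P|\phi\rangle$, and let $|\zeta|=1$. Put

$$v_\zeta=r^{-1/2}\sum_{y=1}^r\zeta^y\,|0\rangle^{\otimes(y-1)}|\phi\rangle|0\rangle^{\otimes(r-y)}.$$

There is a contraction $K$ on $B^r$ with $K\Pi_B^{\otimes r}=0$ and

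$$\big\|KV^{\otimes r}v_\zeta-\sqrt p\,\psi_0^{\otimes r}\big\|\le C_\phi/\sqrt r,$$

where $C_\phi$ does not depend on $r$ or $\zeta$.

The proof is in Appendix I.

**Construction.** Fix $\xi\in(0,1/2)$ and a state $\rho$ with $\bar p=\operatorname{tr}(P\rho)>0$. Set

$$t=\frac{1-\xi}{w(\rho)}\sqrt{\frac\delta n},\qquad \rho_t=(1-t)|0\rangle\langle0|+t\rho,\qquad r=\lceil\log^2n\rceil .$$

Let $u$ be the largest integer with $b:=2^ur\le\xi/t$. Then $b=\Theta(\sqrt n)$ and $u\log2=\frac12\log n-\mathcal O(\log\log n)$. Divide the channel uses into $\lfloor n/b\rfloor$ blocks, each made of $2^u$ slots of length $r$. Any remaining uses carry $\rho_t$.

The state $\rho_t^{\otimes b}$ is a mixture of patterns. In a pattern, each use independently carries a pulse with probability $t$, and each pulse is an eigenvector of $\rho$ drawn according to its eigenvalue. For each block, draw such a pattern independently.

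If the pattern does not contain exactly one pulse, Alice sends it and the block is ignored. If it contains exactly one pulse $\phi$, forget the pulse's position and define

$$\Theta_\zeta=2^{-u/2}\sum_{x=1}^{2^u}|x\rangle_R\otimes\big(v_\zeta\text{ in slot }x,\ |0\rangle\text{ elsewhere}\big).$$

Draw an $r$th root of unity $\zeta$ with probability $\|\Theta_\zeta\|^2/r$. Alice prepares the normalized $\Theta_\zeta$, keeps $R$, and sends the rest.

Summing over $\zeta$ removes all cross terms. Thus $\frac1r\sum_\zeta\operatorname{tr}_R|\Theta_\zeta\rangle\langle\Theta_\zeta|$ is the state with one pulse $\phi$ at a uniformly random position. In particular, the stated probabilities sum to one. For now, all random choices are included in the secret. Averaged over the secret, the input is exactly $\rho_t^{\otimes n}$.

On a single-pulse block, Bob performs a measurement whose heralding outcome has Kraus operator

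$$\sum_x|x\rangle_{B'}\otimes\big(K\text{ on slot }x\big)\otimes\big(\Pi_B\text{ on every other use}\big).$$

This is a contraction, because $K^\dagger K\le I-\Pi_B^{\otimes r}$ makes the terms act on orthogonal subspaces. Since $K\psi_0^{\otimes r}=0$, it maps $V^{\otimes b}\Theta_\zeta$ to

$$2^{-u/2}\sum_x|x\rangle_R|x\rangle_{B'}\big(\sqrt p\,\psi_0^{\otimes b}+e_x\big),\qquad\|e_x\|\le C_\phi/\sqrt r. \tag{5}$$

**Reliability.** A block has one pulse with probability $bt(1-t)^{b-1}\ge(1-\xi)bt$. By (5), such a block is heralded with probability $\bar p+\mathcal O(r^{-1/2})$. Conditioned on heralding, $RB'$ has infidelity $\mathcal O(1/r)$ with $\Phi_{2^u}$.

The blocks are independent. With probability $1-o(1)$, at least $k=\lfloor(1-2\xi)nt\bar p\rfloor$ of them are heralded. The parties keep the first $k$ and make them Bell-diagonal by a shared Pauli twirl.

Let $\mathcal S$ contain the Bell strings with errors in at most $k/\log^{3/2}n$ blocks. By Markov's inequality, $\mathcal S$ has probability $1-\mathcal O(\log^{-1/2}n)$. Moreover,

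$$\log_2|\mathcal S|\le k+2uk/\log^{3/2}n=k+o(k).$$

Fact 2 with $s=2k$ gives $k(u-2)$ ebits with error $\epsilon_n\to0$. Bob sends one message, containing one heralding bit per block and $2k$ hash bits. Its length is $\mathcal O(\sqrt n)$. The rate is $(1-2\xi)(1-\xi)\bar p/w(\rho)$, which can be made arbitrarily close to $L$.

**Covertness analysis.** We shorten the secret by channel resolvability, as in [5], [6]. The following version allows entangled inputs and is proved in Appendix II.

**Lemma 2.** Let a finite ensemble of states on $A^n$ have average $\rho_t^{\otimes n}$, with $t\le1/2$. Draw $J$ of its states independently, and let $\hat\omega$ be Willie's output for their uniform mixture. Then

$$\mathbb E\,D(\hat\omega\|\omega_0^{\otimes n})\le nD(\mathcal W(\rho_t)\|\omega_0)+e^{C'nt}/J,$$

where $C'$ depends only on $\mathcal W$.

Apply the lemma to the ensemble indexed by the secret, with $J=\lceil ne^{C'nt}\rceil$. By (2), the bound is $(1-\xi)^2\delta+o(1)$. By Markov's inequality, the divergence exceeds $\delta$ with probability at most $(1-\xi)^2+o(1)$. The error exceeds $\sqrt{\epsilon_n}$ with probability at most $\sqrt{\epsilon_n}$. Hence some sample is both covert and reliable. The secret is now an index into that sample, and $\log J=\mathcal O(\sqrt n)$.

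**Converse.** Lemmas 3 and 4 below are proved in Appendices III and IV. For $0<\epsilon\le1/16$, define

$$c_\epsilon=-\epsilon^{-1/4}\log(1-\epsilon^{1/4}-\epsilon^{1/2}).$$

Note that $c_\epsilon\to1$ as $\epsilon\to0$.

**Lemma 3** (damping). Let a circuit of isometries act on a unit vector, and let $V_1,\dots,V_N$ be some of its steps. Let $H_i\ge0$ be a possibly unbounded self-adjoint operator on the output of $V_i$. Let $h=\sum_i\langle H_i\rangle<\infty$, where each mean is taken just after $V_i$ in this circuit.

Let $\Psi(z)$ be the final vector when every $V_i$ is replaced by $e^{-zH_i/2}V_i$. Suppose a projector $T$ satisfies

$$\|T\Psi(0)\|^2\ge1-\epsilon,\qquad\|T\Psi(z)\|^2\le e^{-\Lambda}\ \text{ whenever }\operatorname{Re}z=1.$$

Then $\Lambda\le c_\epsilon(h+2)$.

**Lemma 4** (domination). For each $\alpha\ge1$ there is $\gamma\in(0,1)$ with the following property. Let $\theta\in(0,1]$, and let $\Pi$ be either (i) $\Pi_B^\perp\otimes\Pi_E$ or (ii) $\Pi_B^\perp\otimes I$. Put

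$$H=\log(1/\theta)\,\Pi+\log(1/\gamma^2)\,(I-|\psi_0\rangle\langle\psi_0|). \tag{6}$$

For $\operatorname{Re}z=1$, the map $\mathcal N_z$ from $A$ to $B$ induced by $e^{-zH/2}V$ satisfies

$$\mathcal N_z\le(1+\theta\dim B)\sum_y\operatorname{tr}(F_y\,\cdot\,)\,\varsigma_y .$$

Here the $\varsigma_y$ are states, $F_y\ge0$, and $\sum_yF_y\le I$. In case (ii), there is also a probability distribution $\pi$ such that every state $\rho$ satisfies

$$\sum_y\pi(y)\left(\frac{\operatorname{tr}F_y\rho}{\pi(y)}\right)^\alpha\le1. \tag{7}$$

Purify the protocol and damp each channel use by (6), using case (i) and $\alpha=1$. On the line $\operatorname{Re}z=1$, each use is dominated by a multiple of a measure-and-prepare map. The final operator of Alice and Bob is therefore at most $(1+\theta\dim B)^n$ times a subnormalized separable state. By Fact 1, Lemma 3 applies with $\Lambda=\log M-n\theta\dim B$.

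Since $V^\dagger HV=\log(1/\theta)P+\log(1/\gamma^2)Q$, we obtain

$$\log M\le c_\epsilon\Big[n\operatorname{tr}(P\bar\rho)\log\frac1\theta+n\operatorname{tr}(Q\bar\rho)\log\frac1{\gamma^2}+2\Big]+n\theta\dim B. \tag{8}$$

Take $\theta=n^{-1/2}$. By (3) and (4),

$$\log M\le c_\epsilon(1+o(1))LS_n+\mathcal O(\sqrt n).$$

This proves (c). Letting $n\to\infty$ and then $\epsilon\to0$ completes (a). ∎

The proof also gives a result that does not involve a warden.

**Corollary 1.** For any finite-dimensional channel under the cost constraint $\operatorname{tr}(Q\bar\rho)\le q$, the two-way assisted entanglement and secret-key capacities per use are both $(\|P\|+o(1))\,q\log(1/q)$ as $q\to0$. They are $\mathcal O(q)$ if and only if $P=0$.

*Proof.* The upper bounds follow from (8) with $\theta=q$. For the lower bound, use the construction with $\rho$ a top eigenvector of $P$, $t=q$ and $r=\lceil\log^2(1/q)\rceil$. It heralds at least $(1-\xi)q(\|P\|-o(1))$ pairs per use. By Fact 2 and the law of large numbers, each pair yields $u(1-\mathcal O(1/r))-2$ ebits as $n\to\infty$. Let $q\to0$ and then $\xi\to0$. ∎

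*Remark 1.* For a qubit input, $P=p|1\rangle\langle1|$. Amplitude damping with transmittance $\eta$ has $p=\eta$. A phase flip with probability $f$ has $p=(1-2f)^2$. Every noisy depolarizing channel has $p=0$. Amplitude damping with $0<\eta\le1/2$ has zero unassisted quantum capacity, yet $\mathcal O(\sqrt n)$ bits of feedback yield order $\sqrt n\log n$ covert ebits.

### B. Covert Links and Classical Messages

We now consider links. In the *joint task*, Alice also holds a uniform message with $M_{\rm c}$ values. The protocol has error $\epsilon$ if, with probability at least $1-\epsilon$, Bob decodes the message and the shared pair passes the test $\Phi_M$. Its sum rate is defined using $\log(MM_{\rm c})$.

**Theorem 2.** Consider a link of two finite-dimensional channels that satisfy (A1) and (A2).

- (a) With a two-way side channel, the covert entanglement-generation and secret-key capacities equal $\sqrt{L_1^2+L_2^2}$. If $L_{{\rm c},1}>0$ and $L_{{\rm c},2}>0$, the same holds with no side channel. In particular, two identical channels have capacity $\sqrt2\,L$ with or without a side channel.
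- (b) With a side channel from Bob to Alice only, the sum capacity of the joint task is at most $\sqrt{L_{{\rm c},1}^2+L_2^2}$. Equality holds if $L_{{\rm c},1}>0$.
- (c) If the expression in (a) or (b) is zero, then $\log M$ or $\log(MM_{\rm c})$, respectively, is $\mathcal O(\sqrt n)$ for every covert protocol with error at most $1/16$.

*Proof.* **Achievability.** We first check that classical messages can be sent at any rate below $L_{\rm c}$ without a side channel. This is the effect known from [5], [6].

Use the blocks of Theorem 1 with $r=1$. Assign to each message an independent uniform position in every block, and include this codebook in the secret. In a single-pulse block, Alice puts the pulse at the assigned position. The average input is again $\rho_t^{\otimes n}$.

Bob measures $\{\Pi_B,\Pi_B^\perp\}$ on each use. In a single-pulse block, he learns the position with probability $\operatorname{tr}(P_{\rm c}\rho)$ and otherwise sees an erasure. With high probability he learns at least $k=\lfloor(1-2\xi)nt\operatorname{tr}(P_{\rm c}\rho)\rfloor$ positions. For any $M_{\rm c}\le2^{(u-1)k}$, some wrong codeword matches them with probability at most $2^{-k}$. Lemma 2 gives covertness as before.

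For (a), run Theorem 1 in both directions, dividing $\delta$ in proportion to $L_1^2$ and $L_2^2$. This approaches the stated rate.

To remove the side channel, reserve a fraction $\xi$ of the uses and of the budget. Encrypt each heralding message with a one-time pad, and send it over the reserved uses with the classical code. The messages have $\mathcal O(\sqrt n)$ bits, while the code can carry order $\sqrt n\log n$. The encrypted messages are uniform and independent of all earlier transmissions. Willie's state is therefore a product over the four parts of the protocol, and their divergences add. Let $\xi\to0$. For identical channels with $L_{\rm c}=0$, we have $L=0$ and there is nothing to achieve.

For (b), divide $\delta$ in proportion to $L_{{\rm c},1}^2$ and $L_2^2$. Run Theorem 1 on the backward channel. Then send Alice's message and her encrypted heralding message together over the forward channel.

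**Converse.** For (a), damp both channels using case (i) of Lemma 4. The terms in (8) are then summed over the two channels. By (3) and the Cauchy–Schwarz inequality,

$$n\sum_j\operatorname{tr}(P_j\bar\rho_j)\le(1+o(1))\sqrt{L_1^2+L_2^2}\,\sqrt{n\delta}.$$

For (b), fix $\alpha>1$ and $\theta=n^{-1/2}$. Damp the forward channel using case (ii) and the backward channel using case (i). Let $T$ test both correct decoding and $\Phi_M$. On the line $\operatorname{Re}z=1$, the acceptance weight is at most $e^{\mathcal O(\sqrt n)}$ times that of a protocol with only classical communication. In that protocol, the only symbols Alice sends are outcomes of $\{F_y\}$.

Fix the secret. Let $\tau$ be the full transcript of the classical protocol, including Bob's final estimate $\hat x(\tau)$. Given the message $x$ and any initial part of $\tau$, the parties' state is a product, and Bob's factor does not depend on $x$. Hence the weight of $\tau$ given $x$ is $\mu(\tau)\ell_x(\tau)$, where:

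- $\mu(\tau)$ is the product of the factors $\pi(y_i)$ and the conditional weights of Bob's symbols;
- $\ell_x(\tau)=\prod_i\operatorname{tr}(F_{y_i}\rho_i)/\pi(y_i)$, with $\rho_i$ Alice's conditional input at use $i$.

Sum over the symbols from last to first, using (7). This gives $\sum_\tau\mu(\tau)\le1$ and $\sum_\tau\mu(\tau)\ell_x(\tau)^\alpha\le1$ for each $x$.

A product state passes the test $\Phi_M$ with probability at most $1/M$. By Hölder's inequality, the acceptance weight is at most

$$\frac1{MM_{\rm c}}\sum_\tau\mu(\tau)\ell_{\hat x(\tau)}(\tau)\le\frac1{MM_{\rm c}}\Big(\sum_\tau\mu(\tau)\sum_x\ell_x(\tau)^\alpha\Big)^{1/\alpha}\le\frac{M_{\rm c}^{1/\alpha}}{MM_{\rm c}}.$$

Lemma 3 and (3) now yield

$$\log M+\Big(1-\frac1\alpha\Big)\log M_{\rm c}\le c_\epsilon(1+o(1))\sqrt{L_{{\rm c},1}^2+L_2^2}\;S_n+\mathcal O(\sqrt n). \tag{9}$$

Let $n\to\infty$, then $\epsilon\to0$ and $\alpha\to\infty$. For (c), use the same bounds with $\epsilon=1/16$ and $\alpha=2$. ∎

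## IV. Bosonic Channels

Let Alice have one input mode, with vacuum as the innocent input. Let her channel to Bob be phase-insensitive and Gaussian, with finitely many output modes. After a passive unitary at Bob, his innocent output is a product of thermal states with mean photon numbers $m_j\ge0$. Let $\eta_j$ be the power gain from the input to output $j$.

We use the standard attenuator–amplifier decomposition [23]. A splitter sends the fraction $\eta_j/(1+m_j)$ of the input to mode $j$ and loses the rest. Mode $j$ then passes through a quantum-limited amplifier of gain $1+m_j$.

Let Willie receive one mode through a phase-insensitive Gaussian channel, with power gain $\eta_W>0$ and innocent mean photon number $\nu>0$. Define

$$c_{\rm cov}=\frac{\sqrt{2\nu(1+\nu)}}{\eta_W},\qquad p=\sum_{j:\,m_j=0}\eta_j .$$

The channel of [1], with $0<\eta<1$ and $\bar n_{\rm B}>0$, has one output mode. Its parameters are $m=(1-\eta)\bar n_{\rm B}$, $\eta_W=1-\eta$ and $\nu=\eta\bar n_{\rm B}$, so $p=0$.

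**Theorem 3.** Theorems 1 and 2 hold for these bosonic channels with $L=L_{\rm c}=c_{\rm cov}\,p$, and with the condition $P=0$ read as $p=0$. In particular, a link of two channels of the kind in [1] carries only $\mathcal O(\sqrt n)$ covert bits and ebits, even with free classical feedback.

For one such channel and vanishing error, with a two-way side channel,

$$\limsup_n\frac{\log M}{\sqrt{n\delta}}\le c_{\rm cov}\frac\eta{1+m}\log\Big(1+\frac1m\Big). \tag{10}$$

For the joint task over one such channel, with classical feedback and vanishing error,

$$\limsup_n\frac{\log(MM_{\rm c})}{\sqrt{n\delta}}\le c_{\rm cov}\frac\eta{1+m}\,\inf_{\alpha>1}\frac\alpha{\alpha-1}\log\Big(\alpha\Big(1+\frac1m\Big)\Big). \tag{11}$$

*Proof.* **Achievability.** Restrict the input to the span of $|0\rangle$ and $|1\rangle$, and take $\rho=|1\rangle\langle1|$. Here $\Pi_B$ projects the noiseless modes onto vacuum, and $\langle1|P|1\rangle=\langle1|P_{\rm c}|1\rangle=p$. The operator $G$ in Appendix I is $\sum_{j:m_j=0}\sqrt{\eta_j}\,\hat b_j^\dagger\Pi_B$. It is bounded, so Lemma 1 holds.

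Willie's output for one photon is

$$\mathcal W(|1\rangle\langle1|)=\omega_0\Big(1+\eta_W\frac{\hat n-\nu}{\nu(1+\nu)}\Big).$$

For $x\ge-t$, we have $(1+x)\log(1+x)-x\le x^2/(2(1-t))$. Hence

$$D(\mathcal W(\rho_t)\|\omega_0)\le\frac{t^2}{(1-t)c_{\rm cov}^2}.$$

This replaces (2), with $w(\rho)=1/c_{\rm cov}$. Also, $\mathcal W(|1\rangle\langle0|)$ is a multiple of $\hat a^\dagger\omega_0$. All norms in Appendix II are therefore finite, and Lemma 2 holds. The constructions are otherwise unchanged.

**Converse.** Let $\bar N$ be the average input photon number. At a given mean, a thermal state minimizes the relative entropy to $\omega_0$. This minimum increases with $\bar N$ and equals $(1+o(1))\bar N^2/c_{\rm cov}^2$ as $\bar N\to0$. Thus (3) holds with $\bar N/c_{\rm cov}$ in place of $w(\bar\rho)$.

It remains to replace Lemma 4. Insert the damping $H=\sum_jh_j\hat n_j$ between the splitter and the amplifiers, where

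$$h_j=\log\big(\alpha(1+1/m_j)\big)\ \text{ if }m_j>0,\qquad h_j=\log\frac\alpha{\theta(1-\theta)}\ \text{ if }m_j=0 .$$

The imaginary part of $z$ only adds phase rotations on the sender's side.

Let $\mathcal H_q$ be pure loss of transmittance $q$ followed by a quantum-limited amplifier of gain $1/(1-q)$. This channel is heterodyne detection followed by preparation of a coherent state. The loss has a Kraus operator $q^{\hat n/2}$, and the amplifier has a Kraus operator $(1-q)^{(\hat n+1)/2}$.

Let $\mathcal F$ denote conjugation by $\alpha^{-\hat n/2}$. At $z=1$, a noisy branch is dominated by $\mathcal H_q\circ\mathcal F$ with $q=m_j/(1+m_j)$. A noiseless branch is dominated by $(1-\theta)^{-1}\mathcal H_\theta\circ\mathcal F$.

To verify (7), let $\pi$ be the standard complex Gaussian measure. For a pure input with Bargmann function $f$, the filtered heterodyne outcome $\beta$ has density $|f(\bar\beta/\sqrt\alpha)|^2$ with respect to $\pi$. Janson's inequality [24] states that, for entire $f$ and $\alpha\ge1$,

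$$\|f(\cdot/\sqrt\alpha)\|_{L^{2\alpha}(\pi)}\le\|f\|_{L^2(\pi)}.$$

This is (7) for pure states, and mixed states follow by convexity.

Both converses now apply branch by branch, with integrals in place of sums and with

$$h=n\bar N\sum_j\frac{\eta_jh_j}{1+m_j}$$

for each channel. For $\theta=n^{-1/2}$, this is $n\bar N(\frac p2\log n+\mathcal O(1))$, which gives the stated values of $L$ and $L_{\rm c}$. When there is no noiseless branch, the domination has no prefactor. Taking $\alpha=1$ then gives (10), and taking $\alpha>1$ gives (11). ∎

*Remark 2.* Let $c_{\rm rel}=\eta\log(1+1/m)$. The unassisted covert classical capacity, normalized by $\sqrt{n\delta}$, is $c_{\rm cov}c_{\rm rel}$ [7]. The ratio of (11) to this value tends to one as $m\to0$ (take $\alpha=\log(1/m)$) and as $m\to\infty$ (take $\alpha=1+m^{-1/2}$). Feedback thus gives a vanishing relative gain in both limits.

*Remark 3.* The bound (10) equals $c_{\rm cov}c_{\rm rel}/(1+m)$. It contradicts [1, Thm. 2], which states that $c_{\rm cov}c_{\rm rel}$ is achievable for entanglement. As an independent check, the channel is entanglement-breaking when $\eta\le m$, while that expression remains positive. The difficulty appears to be that the code states in [1] superpose all key values, whereas the decoder needs to know the key. For this single-mode channel, an entanglement bound linear in the photon number can also be derived from [12]; we claim no priority for that consequence.

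*Remark 4.* A small change to the receiver in [1] changes the scaling. Suppose Bob also collects a fraction $f\in(0,1)$ of the beamsplitter's second output, and Willie keeps the rest. With thermal mode $\hat e$ and vacuum mode $\hat v$, Bob holds

$$\hat b_1=\sqrt\eta\,\hat a+\sqrt{1-\eta}\,\hat e,\qquad\hat b_2=\sqrt f\big(\sqrt{1-\eta}\,\hat a-\sqrt\eta\,\hat e\big)+\sqrt{1-f}\,\hat v .$$

The combination $\sqrt{f\eta}\,\hat b_1+\sqrt{1-\eta}\,\hat b_2$ contains no thermal noise. Theorem 3, with $\nu=(1-f)\eta\bar n_{\rm B}$, gives

$$L=\frac f{1-\eta+f\eta}\cdot\frac{\sqrt{2\nu(1+\nu)}}{(1-f)(1-\eta)}.$$

This is positive for every $0<\eta<1$ and every $\bar n_{\rm B}>0$.

## V. Conclusion

For the channels and wardens considered here, the operator $P$ decides whether two-way assisted covert entanglement generation can exceed the SRL. When it can, (4) gives the capacity, and heralded pulse-position modulation achieves it. Over the thermal-noise channel of [1], interaction cannot reproduce the logarithmic gain of pre-shared entanglement.

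Several questions remain open. We do not determine the constant in front of $\sqrt n$ when $P=0$, including for the channel of [1]. The logarithmic gain requires Bob's innocent state to be exactly singular, and its finite-length behavior under weak additional noise deserves study. We also do not know the least amount of feedback needed for a given rate.

## Appendix I: Proof of Lemma 1

If $p=0$, take $K=0$. Otherwise, the Schmidt decomposition of $\psi_0$ gives an operator $G=\Pi_B^\perp G\Pi_B$ on $B$ with

$$G\psi_0=(\Pi_B^\perp\otimes\Pi_E)V\phi .$$

Let $G_y$ act as $G$ on use $y$ and as $\Pi_B$ on the other $r-1$ uses. Since $G^\dagger\Pi_B=0$, we have $G_y^\dagger G_{y'}=0$ for $y\ne y'$. Define

$$K_0=r^{-1/2}\sum_y\bar\zeta^{\,y}G_y^\dagger,\qquad Z=K_0K_0^\dagger=\frac1r\sum_yG_y^\dagger G_y,\qquad K=f(Z)K_0,$$

where $f(x)=\max(x,p)^{-1/2}$. Then $KK^\dagger\le I$ and $K\Pi_B^{\otimes r}=0$.

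For $\chi\in BE$, write

$$[\chi]=\frac1r\sum_y\psi_0^{\otimes(y-1)}\otimes\chi\otimes\psi_0^{\otimes(r-y)}.$$

The component of $\chi$ orthogonal to $\psi_0$ contributes mutually orthogonal terms. Therefore

$$\big\|[\chi]-\langle\psi_0,\chi\rangle\,\psi_0^{\otimes r}\big\|\le\|\chi\|/\sqrt r .$$

Because $G^\dagger\psi_0=0$, we have $K_0V^{\otimes r}v_\zeta=[G^\dagger V\phi]$. Also, $Z\psi_0^{\otimes r}=[G^\dagger G\psi_0]$. Both $G^\dagger V\phi$ and $G^\dagger G\psi_0$ have overlap $p$ with $\psi_0$. Hence

$$\|K_0V^{\otimes r}v_\zeta-p\,\psi_0^{\otimes r}\|=\mathcal O(r^{-1/2}),\qquad\|(Z-p)\psi_0^{\otimes r}\|=\mathcal O(r^{-1/2}).$$

The function $f$ is bounded and Lipschitz. By the spectral theorem, the second estimate gives $\|(f(Z)-p^{-1/2})\psi_0^{\otimes r}\|=\mathcal O(r^{-1/2})$. Applying $f(Z)$ to the first estimate proves the lemma. ∎

## Appendix II: Proof of Lemma 2

Write $\|X\|_\sigma=\|\sigma^{-1/4}X\sigma^{-1/4}\|_2$. Let $\|X\|_*$ denote this norm when $\sigma$ is the appropriate tensor power of $\omega_0$. We claim that there is a constant $c$ such that every $\varphi\ge0$ on $A^n$ satisfies

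$$\|\mathcal W^{\otimes n}(\varphi)\|_*\le\operatorname{tr}\big[\varphi\,(I+cQ)^{\otimes n}\big]. \tag{12}$$

We adapt the usual induction for Bonami's lemma [25]. The case $n=0$ is trivial. Write $\varphi=\sum_{a,a'}|a\rangle\langle a'|\otimes\varphi_{aa'}$, and set

$$X_{aa'}=\mathcal W^{\otimes(n-1)}(\varphi_{aa'}),\qquad Y_{aa'}=\mathcal W(|a\rangle\langle a'|)-\delta_{aa'}\omega_0 .$$

Then $Y_{00}=0$ and

$$\mathcal W^{\otimes n}(\varphi)=\omega_0\otimes\sum_aX_{aa}+\sum_{(a,a')\ne(0,0)}Y_{aa'}\otimes X_{aa'} .$$

The two parts are orthogonal for the weighted inner product, since each $Y_{aa'}$ is traceless. Positivity of the block matrix $(X_{aa'})$ gives $\|X_{aa'}\|_*^2\le\|X_{aa}\|_*\|X_{a'a'}\|_*$.

Put $x=\|X_{00}\|_*$ and $y=\sum_{a\ne0}\|X_{aa}\|_*$. For a constant $c$ that depends only on $\dim A$ and the norms $\|Y_{aa'}\|_*$,

$$\|\mathcal W^{\otimes n}(\varphi)\|_*^2\le(x+y)^2+2c(xy+y^2)\le\big(x+(1+c)y\big)^2 .$$

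The induction hypothesis, applied to each $\varphi_{aa}$, gives (12).

Now let $\bar\omega=\mathcal W(\rho_t)^{\otimes n}=\mathbb E\,\hat\omega$. Then

$$\mathbb E\,D(\hat\omega\|\omega_0^{\otimes n})=D(\bar\omega\|\omega_0^{\otimes n})+\mathbb E\,D(\hat\omega\|\bar\omega).$$

Relative entropy is at most the sandwiched Rényi divergence of order two [26]. Thus

$$D(\hat\omega\|\bar\omega)\le\log\|\hat\omega\|_{\bar\omega}^2\le\|\hat\omega-\bar\omega\|_{\bar\omega}^2 .$$

Let $\varphi$ be a random member of the ensemble. Independence of the samples, the inequality $\bar\omega\ge(1-t)^n\omega_0^{\otimes n}$, and (12) give

$$\mathbb E\|\hat\omega-\bar\omega\|_{\bar\omega}^2\le\frac{\mathbb E\|\mathcal W^{\otimes n}(\varphi)\|_*^2}{J(1-t)^n}\le\frac{\big(\operatorname{tr}[\rho_t(I+cQ)^2]\big)^n}{J(1-t)^n}\le\frac{e^{(2+2c+c^2)nt}}J .\qquad∎$$

## Appendix III: Proof of Lemma 3

Fix $s\in(0,1)$ and let $D_i=e^{-sH_i/2}$. Let $\Psi_i(z)$ be the vector just after $V_i$ and before the $i$th damping factor. Isometries preserve inner products, so telescoping gives

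$$1-\langle\Psi(0),\Psi(s)\rangle=\sum_i\langle\Psi_i(0),(I-D_i)\Psi_i(s)\rangle,$$

$$1-\|\Psi(s)\|^2=\sum_i\langle\Psi_i(s),(I-D_i^2)\Psi_i(s)\rangle .$$

Let $y$ be the modulus of the first quantity, and let $x$ be the second. We have

$$I-D_i=\Big(\frac{I-D_i}{I+D_i}\Big)^{1/2}(I-D_i^2)^{1/2},\qquad\frac{I-D_i}{I+D_i}=\tanh\frac{sH_i}4\le\frac{sH_i}4 .$$

The Cauchy–Schwarz inequality therefore gives $y^2\le shx/4$. On the other hand,

$$x\le1-|\langle\Psi(0),\Psi(s)\rangle|^2\le2y .$$

Hence $y\le sh/2$. Note that this requires no bound on the signals sent in the damped circuit.

Choose $s=2\epsilon^{1/4}/(h+2)$. Since $\|(I-T)\Psi(0)\|\le\sqrt\epsilon$ and $\|\Psi(s)\|\le1$,

$$\|T\Psi(s)\|\ge|\langle\Psi(0),T\Psi(s)\rangle|\ge1-\epsilon^{1/4}-\epsilon^{1/2}.$$

On the strip $0\le\operatorname{Re}z\le1$, the function $T\Psi(z)$ is continuous and has norm at most one. It is analytic in the interior. Hadamard's three-lines theorem gives $\|T\Psi(s)\|\le e^{-s\Lambda/2}$. Combining the two bounds yields $\Lambda\le c_\epsilon(h+2)$. ∎

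## Appendix IV: Proof of Lemma 4

Let $|1\rangle,\dots,|d\rangle$ be an orthonormal basis of the range of $Q$. Let $s_0$ be the smallest nonzero eigenvalue of $\sigma_0$. Put

$$\tilde\sigma=\sigma_0+\theta\Pi_B^\perp,\qquad\lambda=\operatorname{tr}\tilde\sigma\le1+\theta\dim B,\qquad g=\frac1{2\sqrt\alpha},\qquad\gamma=\frac{g\,s_0}{4d\dim B}.$$

Fix $z$ with $\operatorname{Re}z=1$. The two projectors in (6) commute and annihilate $\psi_0$, so the damping fixes $\psi_0$. For $a\ge1$, the vector $\psi_a=e^{-zH/2}V|a\rangle$ satisfies

$$\psi_a\perp\psi_0,\qquad\|\psi_a\|\le\gamma,\qquad\|\Pi\psi_a\|\le\gamma\sqrt\theta .$$

Let $X_a=\mathcal N_z(|a\rangle\langle0|)=\operatorname{tr}_E|\psi_a\rangle\langle\psi_0|$. Then $\operatorname{tr}X_a=0$, $X_a=X_a\Pi_B$ and $\|X_a\|\le\gamma$. Only the component $(I\otimes\Pi_E)\psi_a$ contributes to $X_a$. In both cases, therefore, $\|\Pi_B^\perp X_a\|\le\gamma\sqrt\theta$. It follows that

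$$\|\tilde\sigma^{-1/2}X_a\tilde\sigma^{-1/2}\|\le2\gamma/s_0. \tag{13}$$

For $1\le a\le d$ and $\zeta\in\{\pm1,\pm i\}$, define

$$F_{a\zeta}=\frac1{4d}\Big(|0\rangle\langle0|+\tfrac12Q+g\zeta|a\rangle\langle0|+g\bar\zeta|0\rangle\langle a|\Big),$$

$$\lambda\varsigma_{a\zeta}=\tilde\sigma+\frac dg\big(\zeta X_a+\bar\zeta X_a^\dagger\big).$$

Each $F_{a\zeta}$ is positive because $g^2\le1/2$, and their sum is $I-\frac12Q$. By (13) and the choice of $\gamma$, each $\varsigma_{a\zeta}$ is a state.

Let $\mathcal M=\lambda\sum_{a,\zeta}\operatorname{tr}(F_{a\zeta}\,\cdot\,)\varsigma_{a\zeta}$. Summing over $\zeta$ gives, for $a,a'\ge1$,

$$\mathcal M(|0\rangle\langle0|)=\tilde\sigma,\qquad\mathcal M(|a\rangle\langle0|)=X_a,\qquad\mathcal M(|a\rangle\langle a'|)=\tfrac12\delta_{aa'}\tilde\sigma .$$

The Choi operator of $\mathcal M-\mathcal N_z$ is therefore

$$\theta|0\rangle\langle0|\otimes\Pi_B^\perp+\tfrac12Q\otimes\tilde\sigma-\Xi,\qquad\Xi=\sum_{a,a'\ge1}|a\rangle\langle a'|\otimes\operatorname{tr}_E|\psi_a\rangle\langle\psi_{a'}|\ge0 .$$

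*Case (i).* We have $\operatorname{tr}\Xi\le d\gamma^2\le1/(2\dim B)$. Add one more outcome, with $F_*=\frac12Q$ and $\varsigma_*=I/\dim B$. Its contribution to the Choi operator dominates $\Xi$, which proves the claim.

*Case (ii).* Here

$$\operatorname{tr}[(I\otimes\tilde\sigma^{-1})\Xi]=\sum_a\|\tilde\sigma^{-1/2}\psi_a\|^2\le d\gamma^2(1+1/s_0)\le\tfrac12 .$$

Hence $\Xi\le\frac12Q\otimes\tilde\sigma$, and no further outcome is needed.

It remains to prove (7). Let $\pi$ be uniform on the $4d$ outcomes, and let $q=\operatorname{tr}(Q\rho)$. Then

$$4d\operatorname{tr}(F_{a\zeta}\rho)=1-\frac q2+\Delta_{a\zeta},\qquad|\Delta_{a\zeta}|\le2g\sqrt q,\qquad\Delta_{a,-\zeta}=-\Delta_{a\zeta}.$$

Using $1+x\le e^x$, the left side of (7) is at most

$$e^{-\alpha q/2}\cosh(2\alpha g\sqrt q)\le e^{-\alpha q/2+2\alpha^2g^2q}=1.\qquad∎$$
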